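\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hs}{\hat{\sigma}^2}
\newcommand{\ts}{\tilde{\sigma}^2}
\newcommand{\hu}{\mathfrak{s}^2}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Minimax Variance Estimation for Trees and General Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately the common variance of independent normal populations can be estimated when their means obey a known partial order and span at most $B\ge1$ standard deviations. For every finite partial order and all sample sizes we prove a lower bound, valid for all estimators, in terms of a combinatorial index of the design. We construct an estimator that attains it within a factor $O(\log^7N)$, where $N$ is the total sample size. For rooted trees the rate reduces, within a factor $O(\log^9N)$, to an explicit function of the number of replicates and the number of observations on long chains. Examples show that the maximum likelihood estimator and all quadratic estimators can miss the optimal rate by a power of $N$.
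\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
An experimenter who compares $s$ treatments with a control often knows that no treatment mean lies below the control mean. This is the simple tree order. If each treatment is given at several increasing doses, or is refined in successive steps, the known inequalities form a deeper tree or a more general partial order. In all these designs the error variance $\sigma^2$ has to be estimated in the presence of many unknown means.

Bandyopadhyay and Chaudhuri \cite{BC} studied the \emph{maximum likelihood estimator} (MLE) of $\sigma^2$ under the simple tree order with bounded means. With $N$ observations in all, they proved that it is consistent if $s/N\to0$ and satisfies a central limit theorem (CLT) if $s/\sqrt N\to0$. They also showed that it is inconsistent when all sample sizes equal a fixed number, as in the example of Neyman and Scott \cite{NS}. They pointed out that their positive results hold under any restriction on the means. Those results therefore draw nothing from the order, and it remains to find out how much can be drawn from it.

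The answer is known at two extremes. Under a total order with bounded means the MLE converges at the rate $N^{-1/2}$ \cite{MW}. With no order and one observation on each bounded mean, Kotekal \cite{Ko} showed that the best rate is $\log\log N/\log N$. Between these, Madrid Padilla \cite{MP} gave an upper bound for a difference estimator on any connected graph, in terms of the total variation of the means. Polynomial lower bounds slower than $N^{-1/2}$ are known for smoothness classes \cite{WBCL,CLW,AL}. We know of no earlier work that gives the rate for general orders, or for general rooted trees.

This article determines the rate, up to a power of $\log N$, for every finite partial order and every choice of sample sizes. To that accuracy there are only two sources of information on $\sigma^2$. One is replication. The other is a chain of observations whose means can be seen to be nearly equal by comparing a group of observations below the chain with a group above it. The simple tree order offers only the first. In deeper trees the second can give a polynomial rate with no replication at all, even when the MLE is inconsistent.

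\subsection{The Design and Its Index}
Let the populations be indexed by a finite partially ordered set $P$, and take $n_i\ge1$ observations from population $i$. Let $V$ index the observations, and put
\[
N=|V|\ge2,\qquad \nu_0=N-|P|,\qquad L=1+\log_2N .
\]
For $u,v\in V$ write $u\preceq v$, and say that $u$ is below $v$, if the population of $u$ precedes or equals that of $v$. A vector $\mu\in\mathbb R^V$ is \emph{isotonic} if $u\preceq v$ implies $\mu_u\le\mu_v$. Such a vector is constant on each population. A \emph{chain} is a set of pairwise comparable observations, and an \emph{antichain} is a set in which no two are comparable. An observation is \emph{replicated} if its population has $n_i\ge2$. There are at most $2\nu_0$ replicated observations.

For integers $w\ge1$ and $\ell\ge3$, a \emph{$(w,\ell)$ double tree} is a triple $(D,T,U)$ of disjoint subsets of $V$ such that $|D|=|U|=w$, the \emph{trunk} $T$ is a chain of $\ell$ observations, and $d\preceq t\preceq u$ for all $d\in D$, $t\in T$, $u\in U$. It is \emph{flat} for an isotonic vector $\mu$ if
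\[
\max_{u\in U}\mu_u-\min_{d\in D}\mu_d<w^{-1/2}.
\]
When $\sigma=1$, the right side is the standard error of an average over $D$ or $U$.

Fix $B\ge1$ and let $\cM$ be the set of isotonic vectors in $[0,B]^V$. For $\mu\in\cM$ consider the largest number of observations that can be covered by pairwise disjoint trunks of flat $(w,\ell)$ double trees. Only the trunks have to be disjoint. Let $\nu(w,\ell)$ be the minimum of this number over $\mu\in\cM$. The \emph{index} of the design is
\begin{equation}\label{eq:rho}
\rho=\min\left\{1,\ \frac1{\sqrt{\nu_0}},\ \min_{w\ge1,\,\ell\ge3}\left(\frac1{w\ell}+\frac1{\sqrt{\nu(w,\ell)}}\right)\right\},
\end{equation}
where $1/0=\infty$. Note that $N^{-1/2}\le\rho\le1$.

\subsection{Main Results}
The following assumptions are in force.
\begin{itemize}
\item[{\bf A1:}] $X_v=\mu_v+\sigma Z_v$ for $v\in V$, where $\sigma>0$ and the $Z_v$ are i.i.d.\ $\mathrm N(0,1)$.
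\item[{\bf A2:}] The order is known and $\mu$ is isotonic.
\item[{\bf A3:}] $\max_v\mu_v-\min_v\mu_v\le B\sigma$, where $B\ge1$.
\end{itemize}
Let $\Theta_B$ be the set of pairs $(\mu,\sigma)$ satisfying {\bf A2} and {\bf A3}. The minimax relative error is
\[
R=\inf_{\ts}\ \sup_{(\mu,\sigma)\in\Theta_B}\left\{E\left(\ts/\sigma^2-1\right)^2\right\}^{1/2},
\]
where the infimum is over all estimators. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on the order, the sample sizes or $B$.

The main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Assume {\bf A1 -- A3}. For every estimator $\ts$ there is $(\mu,\sigma)\in\Theta_B$ with $1\le\sigma^2\le2$ such that
\[
\bP\left(|\ts-\sigma^2|\ge c\rho/L^7\right)\ge 3/10 .
\]
Consequently $R\ge c\rho/L^7$.
\end{theorem}

The proof disguises part of the noise as variation in the means. Doing this by matching moments is a known device \cite{WBCL,CLW,Ko}, as is obtaining the matching measures from a polynomial inequality by duality \cite{LNS,CDRV}. In \cite{WBCL,CLW,Ko} the means are perturbed one at a time. Under an order this is not enough, since moving one mean appreciably forces others to move with it. We instead write the identity matrix, outside a small exceptional set, as a signed sum of matrices $gg^\top$, where each $g$ has small support and is piecewise isotonic. A compound Poisson prior then turns this identity into two nearly equal distributions of the data. Signed local corrections of a diagonal covariance also appear in the lower bound of Aronow and Lopatto \cite{AL} for H\"older regression. A general order has no geometry from which to build local pieces, and the main work is to obtain them from the scarcity of flat double trees alone.

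The next theorem shows that the index is the right one.

\begin{theorem}\label{thm:upper}
Under {\bf A1 -- A3} we have $R\le C\rho$. More precisely, there is an estimator, depending only on the order, the sample sizes and $B$, whose relative root mean squared error on $\Theta_{\kappa B}$ is at most $C\kappa^2\rho$ for every $\kappa\ge1$.
\end{theorem}

Thus a fixed but unknown bound on the means, as assumed in \cite{BC}, costs only a constant factor. We do not claim that the power of $L$ in Theorem \ref{thm:lower} is the best possible. Case (1) in Section \ref{sec:cases} shows, however, that $L^7$ cannot be replaced by a constant.

For trees the index can be read from the chains. Let $M_h$ be the largest number of observations covered by disjoint chains with at least $h$ observations each, and put
\[
\psi_\alpha=\min\left\{1,\ \frac1{\sqrt{\nu_0}},\ \min_{h\in\{1,2,\ldots\}}\left(\Big(\frac Bh\Big)^{\alpha}+\frac1{\sqrt{M_h}}\right)\right\}.
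\]
We call $P$ a \emph{rooted tree} if its elements are the vertices of such a tree, each vertex preceding exactly its descendants.

\begin{theorem}\label{thm:tree}
Assume {\bf A1 -- A3}. For every partial order,
\[
c\,\psi_2/L^7\le R\le C\,\psi_{4/3}.
\]
If $P$ is a rooted tree, then
\[
c\,\psi_{4/3}/L^9\le R\le C\,\psi_{4/3}.
\]
\end{theorem}

Up to logarithms, then, trees are the least informative designs with given $\nu_0$ and $(M_h)$. For other orders these numbers do not determine the rate. Case (4) in Section \ref{sec:cases} realises every exponent between $4/3$ and $2$.

\subsection{Comparison with the MLE and with quadratic estimators}
The MLE is $\hs=N^{-1}\min_{\mu'}\|X-\mu'\|^2$, where the minimum is over all isotonic $\mu'$. If $\nu_0>0$, the pooled within-population estimator $\hu$ is unbiased and has relative root mean squared error $(2/\nu_0)^{1/2}$. A \emph{quadratic estimator} has the form $X^\top QX$ for a fixed matrix $Q$. The difference estimators of \cite{Ri,MP} are of this form. The following elementary facts serve for comparison.

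\begin{theorem}\label{thm:comp}
Assume {\bf A1} and {\bf A2}.
\begin{enumerate}
\item If $P$ has $a$ pairwise incomparable elements, then $E\hs\le\{1-a/(2N)\}\sigma^2$ at some point of $\Theta_1$.
\item If $\nu_0=0$ and no chain has more than $h$ elements, every quadratic estimator has absolute bias at least $\sigma^2/(9h)$ at some point of $\Theta_1$.
\item Under the simple tree order with $s\to\infty$ treatments and fixed $\sigma$, whatever the means and sample sizes, $\hs$ is consistent only if $s/N\to0$. Also, $\sqrt N(\hs-\sigma^2)$ tends in distribution to $\mathrm N(0,2\sigma^4)$ only if $s/\sqrt N\to0$.
\end{enumerate}
\end{theorem}

By part (3), the sufficient conditions of \cite{BC} are necessary in their setting. It also rules out two possibilities suggested by the simulations there. The CLT fails when all sample sizes are of order $(\log s)^2$. Consistency fails when the control sample has size $O(s)$ and the other sample sizes are bounded.

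\subsection{Outline}
Section \ref{sec:cases} evaluates the rate in four designs. Section \ref{sec:proofs} proves the theorems. The lemmas behind the lower bound are stated and proved in Section \ref{sec:tech}.

\section{The Rate in Some Particular Cases}\label{sec:cases}
In this section $B=1$, and $\asymp$ denotes equality up to constant factors.

\medskip\noindent
{\bf (1) The simple tree order.} Let $\mu$ be $0$ on the control and $1$ on the treatments. A flat double tree then lies within one population, so $\nu(w,\ell)\le2\nu_0$ and $\rho\asymp\min(1,\nu_0^{-1/2})$. Hence, whatever the sample sizes, the order and the bound together improve on the worst case error of $\hu$ by at most a power of $\log N$.

If $\nu_0=0$, then $\rho=1$. Yet $R\to0$ as $N\to\infty$, as the estimator $(\max_vX_v-\min_vX_v)^2/(8\log N)$ shows. So $R/\rho$ is not bounded away from zero.

\medskip\noindent
{\bf (2) Doses in place of replicates.} Take a control and $s$ treatments, each at $n$ increasing doses, with one observation per population. Then $N=sn+1$, $M_h=N$ for $h\le n$, and $M_h=0$ for $h>n+1$. Therefore
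\[
\psi_{4/3}\asymp N^{-1/2}+n^{-4/3}.
\]
The rate $N^{-1/2}$ is attained if $s=O(n^{5/3})$. It is unattainable if $s\to\infty$ and $s\ge n^{5/3+\epsilon}$ for a fixed $\epsilon>0$. By Theorem \ref{thm:comp}, the MLE and all quadratic estimators have worst case error at least $c/n$, so they lose the rate $N^{-1/2}$ once $s/n\to\infty$.

\medskip\noindent
{\bf (3) A bounded average number of doses.} Modify case (2) by giving treatment $i$ at $\lfloor(s/i)^\gamma\rfloor$ doses, where $0<\gamma<1$ is fixed. Here constants may depend on $\gamma$. We have $N\asymp s$, which is the Neyman--Scott regime. The worst case bias of the MLE stays away from zero, and $\hu$ is undefined.

The treatments with at least $h$ doses are those with $i\le sh^{-1/\gamma}$. Summing their numbers of doses gives $M_h\asymp sh^{1-1/\gamma}$ for $h\le s^\gamma+1$, and $M_h=0$ for larger $h$. The two terms in $\psi_{4/3}$ balance at $h\asymp s^{3\gamma/(5\gamma+3)}$. Thus, up to a power of $\log N$, the minimax rate is
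\[
N^{-4\gamma/(5\gamma+3)}.
\]
Every exponent in $(0,1/2)$ occurs.

\medskip\noindent
{\bf (4) A trial in stages.} Take $k\ge12$ stages, each consisting of $s\ge k^2$ mutually incomparable arms. An arm is a chain of $r$ populations, where $3\le r\le k^2$. Every population precedes all those of later stages, and each is observed once. Put $n=kr$. Then $M_h=N=sn$ for $h\le n$ and $M_h=0$ otherwise, however $n$ is factored. We claim that
\begin{equation}\label{eq:stages}
\rho\asymp N^{-1/2}+(nk)^{-1}.
\end{equation}
With $s=n^4$, as $k$ runs from $n^{1/3}$ to $n/3$, this runs from $n^{-4/3}$ to $n^{-2}$.

For the upper bound take $w=\lfloor(k/12)^2\rfloor$ and any $\mu\in\cM$. The ranges of $\mu$ over the $k-2$ triples of consecutive stages add up to at most $3$. So at most $3\sqrt w\le k/4$ of these ranges are $w^{-1/2}$ or more. In each other triple, every arm of the middle stage is the trunk of a flat $(w,r)$ double tree. Hence $\nu(w,r)\ge N/2$.

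For the lower bound let $\mu_v=j/(2k)+p/(2n)$, where $j\le k$ is the stage of $v$ and $p\le n$ is the size of the longest chain ending at $v$. Suppose that a flat $(w,\ell)$ double tree exists. If $\sqrt w\ge2k$, it lies in one stage and hence in one arm, which is impossible because $r\le k^2<w$. So $\sqrt w<2k$. Flatness also gives $\ell<2n/\sqrt w$, whence $w\ell<4nk$. Thus $\nu(w,\ell)=0$ when $w\ell\ge4nk$, and \eqref{eq:stages} follows.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}
By Lemmas \ref{lem:decomp} and \ref{lem:rep} in Section \ref{sec:tech}, $V$ can be partitioned into a set $V_*$ with $|V_*|\le4L/\rho^2$ and sets $W_1,\ldots,W_J$ with $J\le4L$, as follows. For each $j$ there are a number $H_j\ge1$, an isotonic integer vector $G_j$ with $0\le G_j\le CH_jBL$, and finitely many nonzero vectors $g_{ji}\in[-1,1]^V$ with real coefficients $c_{ji}$, such that
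\begin{itemize}
\item[(a)] $\sum_ic_{ji}g_{ji}g_{ji}^\top=\diag(\bone_{W_j})$;
\item[(b)] $g_{ji}$ has at most $H_j^2$ nonzero coordinates and is isotonic on each level set of $G_j$;
\item[(c)] $\sum_{i:\,g_{ji}(u)\ne0}|c_{ji}|\le768/(\rho H_j^2)$ for each $u\in V$.
\end{itemize}

\emph{Step 1: two priors.} Let $\varepsilon\in(0,1)$ be an absolute constant, to be chosen in Step 2. Put
\[
a_j=\frac{\varepsilon}{H_jL^3},\qquad \tau=\frac{\varepsilon^2\rho}{768L^7},\qquad \tilde g_{ji}=a_jg_{ji},\qquad \tilde c_{ji}=\frac{\tau c_{ji}}{a_j^2}.
\]
By (b), $\|\tilde g_{ji}\|\le1$. By (a) and (c),
\begin{equation}\label{eq:mass}
\Sigma:=\sum_{j,i}\tilde c_{ji}\tilde g_{ji}\tilde g_{ji}^\top=\tau\diag(\bone_{V\setminus V_*}),\qquad
\sum_{i:\,g_{ji}(u)\ne0}|\tilde c_{ji}|\le\frac1L
\end{equation}
for all $j$ and $u$. In particular $\sum_{j,i}|\tilde c_{ji}|\le4N$.

Since $N\le2^L$, there is an absolute constant $C_0\ge1$ such that $q=\lceil C_0L\rceil$ satisfies $8q^2N/\sqrt{(q+1)!}\le1/10$. Apply Lemma \ref{lem:hide} with this $q$ to the whole family $(\tilde g_{ji},\tilde c_{ji})$. It gives nonnegative random variables $Y_{ji}^\pm$, which we take independent of $Z$. Put
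\[
S_j^\pm(u)=\sum_{i:\,g_{ji}(u)\ne0}Y_{ji}^\pm .
\]
By Lemma \ref{lem:hide} and \eqref{eq:mass}, $E\exp S_j^\pm(u)\le\exp(8q^2/L)\le e^{CL}$. There are at most $4LN$ pairs $(j,u)$. So there is an absolute constant $C_1$, not depending on $\varepsilon$, such that each of the events
\[
\Omega^\pm=\Big\{\max_{j,u}S_j^\pm(u)\le C_1L\Big\}
\]
has probability at least $9/10$. Define
\begin{equation}\label{eq:prior}
\mu^\pm=\sum_{j=1}^Ja_j\Big(2C_1L\,G_j+\sum_iY_{ji}^\pm g_{ji}\Big).
\end{equation}

\emph{Step 2: the restrictions hold on $\Omega^\pm$.} Consider the $j$th bracket in \eqref{eq:prior}, and let $u\preceq v$. If $G_j(u)=G_j(v)$, the bracket does not decrease from $u$ to $v$, by (b). Otherwise its first term increases by at least $2C_1L$, while on $\Omega^\pm$ its second term changes by at most $2C_1L$. Thus $\mu^\pm$ is isotonic on $\Omega^\pm$. Its range there is at most
\[
\sum_{j=1}^J2C_1La_j(\max G_j+1)\le C\varepsilon B .
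\]
Choose $\varepsilon$ so that this is at most $B$. Then $(\mu^+,1)\in\Theta_B$ on $\Omega^+$, and $(\mu^-,\sqrt{1+\tau})\in\Theta_B$ on $\Omega^-$.

\emph{Step 3: the two laws of the data are close.} The nonrandom parts of $\mu^+$ and $\mu^-$ agree. By Lemma \ref{lem:hide} and the choice of $q$, the laws of $\mu^++Z$ and $\mu^-+(I+\Sigma)^{1/2}Z$ are within $1/10$ in total variation. The Kullback--Leibler divergence of $\mathrm N(0,(1+\tau)I)$ from $\mathrm N(0,I+\Sigma)$ is
\[
\tfrac12|V_*|\{\tau-\log(1+\tau)\}\le L\tau^2/\rho^2\le1/50 .
\]
By Pinsker's inequality these two laws are also within $1/10$. Conditioning on $\Omega^\pm$ changes a law by at most $1/10$. Hence the law of $\mu^++Z$ given $\Omega^+$ and the law of $\mu^-+\sqrt{1+\tau}\,Z$ given $\Omega^-$ are within $2/5$.

These are mixtures over $\Theta_B$, with $\sigma^2=1$ and $\sigma^2=1+\tau$ respectively. The events $\{|\ts-1|<\tau/2\}$ and $\{|\ts-1-\tau|<\tau/2\}$ are disjoint. So the probabilities of $\{|\ts-\sigma^2|\ge\tau/2\}$ under the two mixtures add up to at least $3/5$. One of them is at least $3/10$, and the same then holds at some point of that mixture. \hfill$\square$

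\subsection{Proof of Theorem \ref{thm:upper}}
The estimators $0$ and $\hu$ account for the first two terms in \eqref{eq:rho}. So fix $(w,\ell)$ with $\nu=\nu(w,\ell)>0$. It suffices to construct an estimator with error at most $C\{\kappa^2/(w\ell)+\nu^{-1/2}\}$ on $\Theta_{\kappa B}$. List all $(w,\ell)$ double trees as $(D_j,T_j,U_j)$. A bar denotes an average over the indicated set, and $\gamma_j(\mu)=\bar\mu_{U_j}-\bar\mu_{D_j}$. This is nonnegative for isotonic $\mu$.

\emph{Step 1: weights that do not depend on $\mu$.} Consider the probability vectors $\pi$ such that
\begin{equation}\label{eq:load}
\sum_{j:\,v\in T_j}\pi_j\le\ell/\nu\qquad\text{for all }v\in V .
\end{equation}
For each $\mu\in\cM$, the uniform distribution on a largest family of flat double trees with disjoint trunks satisfies \eqref{eq:load} and
\begin{equation}\label{eq:gap}
\sum_j\pi_j\gamma_j(\mu)\le w^{-1/2}.
\end{equation}
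The left side of \eqref{eq:gap} is bilinear, and $\pi$ and $\mu$ range over compact convex sets. By von Neumann's minimax theorem, a single $\pi$ satisfies \eqref{eq:load} and satisfies \eqref{eq:gap} for all $\mu\in\cM$.

\emph{Step 2: splitting the sample.} Colour the observations red or blue. Call $j$ good if at least half of $D_j$ is red, at least half of $U_j$ is red, and at least half of $T_j$ is blue. Under a uniformly random colouring each $j$ is good with probability at least $1/8$. So we may fix a colouring for which the good indices have $\pi$-weight at least $1/8$. Let $\pi'$ be $\pi$ conditioned on these indices, so that $\pi'\le8\pi$.

For good $j$ let $D'_j$ and $U'_j$ be the red parts of $D_j$ and $U_j$. Let $v_1\preceq\cdots\preceq v_t$ be the blue elements of $T_j$. Since $t\ge\ell/2$ and $t\ge2$, we have $t-1\ge\ell/4$. Define
\[
\Gamma_j=\bar X_{U_j'}-\bar X_{D_j'},\qquad Q_j=\frac1{2(t-1)}\sum_{i=1}^{t-1}(X_{v_{i+1}}-X_{v_i})^2 .
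\]
Here $Q_j$ is Rice's estimator \cite{Ri} on the blue part of the trunk. Let $m$ be the least number with $\pi'\{j:\Gamma_j\le m\}\ge1/2$, and let $\hat\pi$ be $\pi'$ conditioned on $\{j:\Gamma_j\le m\}$. Then $\hat\pi\le2\pi'\le16\pi$. The estimator is
\[
\ts=\sum_j\hat\pi_jQ_j .
\]

\emph{Step 3: its error.} The estimator is location invariant and scale equivariant, so we may take $\sigma=1$ and $\mu/\kappa\in\cM$. Given the red observations, $\ts=X^\top QX$ for a fixed positive semidefinite matrix $Q$ that involves only blue coordinates and has $\tr Q=1$. By \eqref{eq:load},
\[
x^\top Qx\le\frac8\ell\sum_j\hat\pi_j\sum_{v\in T_j}x_v^2\le\frac{128}{\nu}\|x\|^2 .
\]
With $\beta=\mu^\top Q\mu$, the conditional mean squared error is therefore
\begin{equation}\label{eq:mse}
\beta^2+2\tr Q^2+4\mu^\top Q^2\mu\le\beta^2+\frac{128}\nu(2+4\beta)\le C\Big(\beta^2+\frac1\nu\Big).
\end{equation}

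Write $\Gamma_j=\gamma_j'+e_j$, where $\gamma'_j=E\Gamma_j$ and $e_j$ is centred normal with variance at most $4/w$. For $v\in T_j$, the differences $\mu_u-\mu_v$ with $u\in U_j$ and $\mu_v-\mu_d$ with $d\in D_j$ are nonnegative. Hence $0\le\gamma_j'\le2\gamma_j(\mu)$, and \eqref{eq:gap} gives $\sum_j\pi_j'\gamma_j'\le16\kappa w^{-1/2}$. Put $S=\sum_j\pi_j'e_j^2$. Since $\pi'\{j:\Gamma_j\ge m\}\ge1/2$,
\[
m\le2\sum_j\pi'_j|\Gamma_j|\le32\kappa w^{-1/2}+2\sqrt S .
\]
If $\hat\pi_j>0$, then $\gamma_j'\le m+|e_j|$. The increments of $\mu$ along $T_j$ are nonnegative and add up to at most $\gamma_j'$. Thus
\[
0\le\beta\le\frac2\ell\sum_j\hat\pi_j(\gamma_j')^2\le\frac C\ell\Big(\frac{\kappa^2}w+S\Big).
\]
By Jensen's inequality $ES^2\le\max_jEe_j^4\le48/w^2$. So $E\beta^2\le C\kappa^4/(w\ell)^2$, and \eqref{eq:mse} gives the result. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tree}}
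By Theorems \ref{thm:lower} and \ref{thm:upper}, it suffices to show that $c\psi_2\le\rho\le C\psi_{4/3}$, and that $\rho\ge c\psi_{4/3}/L^2$ for rooted trees.

\emph{The upper bound.} Given $h$, let $w=\lfloor\{h/(12B)\}^{2/3}\rfloor$. If $w<3$, then $\rho\le1\le C(B/h)^{4/3}$. Otherwise, cut a chain of $h'\ge h$ observations into $\lfloor h'/(3w)\rfloor$ consecutive segments of length $3w$. There are at least $h'/(6w)\ge2B\sqrt w$ segments, and each is a $(w,w)$ double tree. For any $\mu\in\cM$, at most $B\sqrt w$ of them fail to be flat. So the flat trunks cover at least $h'/12$ observations. Hence $\nu(w,w)\ge M_h/12$ and $\rho\le C\{(B/h)^{4/3}+M_h^{-1/2}\}$.

\emph{The general lower bound.} Given $(w,\ell)$, let $h=\lfloor B\ell\sqrt w/3\rfloor\ge1$. Then $(B/h)^2\le36/(w\ell)$. Delete the replicated observations and a maximal family of disjoint chains of size $h$. At most $M_h+2\nu_0$ observations are deleted. For $v\in V$ let $p(v)<h$ be the largest size of a chain of undeleted observations below $v$, and take $\mu=Bp/h\in\cM$.

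If a flat trunk has $y$ undeleted elements, then $(y-1)B/h<w^{-1/2}$, so $y<1+\ell/3\le2\ell/3$. Hence $\nu(w,\ell)\le3(M_h+2\nu_0)$. It follows that $1/(w\ell)+\nu(w,\ell)^{-1/2}\ge c\psi_2$.

\emph{Rooted trees.} Fix $(w,\ell)$. We must show that
\begin{equation}\label{eq:treegoal}
\frac1{w\ell}+\frac1{\sqrt{\nu(w,\ell)}}\ge\frac{c\,\psi_{4/3}}{L^2}.
\end{equation}
If $\sqrt w<2L/B$, this follows from $\nu(w,\ell)\le M_\ell$ and $1/(w\ell)\ge(B/\ell)^{4/3}/(4L^2)$. So let $\sqrt w\ge2L/B$, and put $h=\lfloor B(w\ell)^{3/4}/(6L)\rfloor$. If $h=0$, then $1/(w\ell)\ge(6L)^{-4/3}$ and \eqref{eq:treegoal} holds. Otherwise $1/(w\ell)\ge(12L)^{-4/3}(B/h)^{4/3}$, and it suffices to prove
\begin{equation}\label{eq:treenu}
\nu(w,\ell)\le M_h+12\nu_0 .
\end{equation}

We use the heavy paths of Sleator and Tarjan \cite{ST}. Join each population that has children to one child with the most descendants. These edges partition $P$ into paths, and we call the other edges light. The subtree size at least halves along a light edge. So the number $b(v)$ of light edges between the root and the population of $v$ is at most $L-1$. Let $p(v)$ now be the number of observations below $v$ on its own path, and take
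\[
\mu_v=\frac B{2L}\Big(2b(v)+\frac{\min\{p(v),h\}}h\Big).
\]
Then $\mu\in\cM$, and $\mu$ increases by at least $B/(2L)\ge w^{-1/2}$ along each light edge. A flat double tree therefore lies on a single path. The paths with at least $h$ observations contain at most $M_h$ observations in all.

List the observations of any other path in increasing order, breaking ties arbitrarily. Consider the shortest interval of this list that contains a given flat double tree. It has at least $2w+\ell$ elements, and $\mu$ varies by less than $w^{-1/2}$ on it. So the number of its unreplicated elements is less than
\[
1+\frac{2Lh}{B\sqrt w}\le1+\frac{w^{1/4}\ell^{3/4}}3\le\frac23(2w+\ell).
\]
Thus at least a third of the interval is replicated. A minimal subfamily of these intervals with the same union covers no observation more than twice. The union therefore has at most $3\cdot2\cdot2\nu_0$ elements, which proves \eqref{eq:treenu}. \hfill$\square$

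\subsection{Proof of Theorem \ref{thm:comp}}
Take $\sigma=1$. Let $\mu_i$ and $\bar X_i$ be the mean and the sample mean of population $i$, and put $\zeta_i=\sqrt{n_i}(\bar X_i-\mu_i)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\smallskip\noindent
(1) Apply Lemma \ref{lem:anti} to $P$ itself and an antichain $A$ of $a$ populations, and take $\mu=\eta_A/2$. Replacing $\mu_i$, for $i\in A$, by the point of $[0,1]$ nearest to $\bar X_i$ gives another isotonic vector. Hence
\[
N\hs\le\|Z\|^2-\sum_{i\in A}\left\{\zeta_i^2-(|\zeta_i|-1/2)_+^2\right\}.
\]
The claim follows because $E(|\zeta_i|-1/2)_+^2=\frac52\Phi(-\frac12)-\varphi(\frac12)<\frac12$.

\smallskip\noindent
(2) Let $\beta$ be the maximum of $|\tr Q+\mu^\top Q\mu-1|$ over isotonic $\mu\in[0,1]^V$. Taking $\mu=0$ gives $\tr Q\ge1-\beta$. For an antichain $A$, compare $\mu=\eta_A/2$ with $\mu=(\eta_A+\xi)/2$, where $\xi$ consists of independent random signs on $A$ and vanishes elsewhere. Averaging over the signs gives $\frac14\sum_{v\in A}Q_{vv}\le2\beta$. By Mirsky's theorem \cite{Mi}, $V$ is a disjoint union of at most $h$ antichains. Hence $1-\beta\le8h\beta$.

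\smallskip\noindent
(3) Keeping the control mean and replacing each treatment mean $\mu_i$ by $\max(\mu_i,\bar X_i)$ preserves the order. Hence $N\hs\le\|Z\|^2-\sum_{i=1}^s(\zeta_i)_+^2$. The last sum exceeds $s/4$ with probability tending to one. If $s/N\ge\delta>0$ along a subsequence, then $\bP(\hs\le1-\delta/5)\to1$ along it. If $s/\sqrt N\ge\delta>0$ along a subsequence, then along it $\liminf\bP(\hs\le1)\ge\Phi(\delta/(4\sqrt2))>1/2$. \hfill$\square$

\section{Technical Results on Partial Orders and Normal Mixtures}\label{sec:tech}
We use Mirsky's theorem \cite{Mi} in the following form: a set of unreplicated observations in which no chain has more than $t$ elements can be partitioned into at most $t$ antichains. The first lemma says that the means on an antichain can be moved freely.

\begin{lemma}\label{lem:anti}
Let $A$ be an antichain of unreplicated observations. Let $\eta_A$ equal $1$ on $A$, equal $2$ at observations outside $A$ that lie above some element of $A$, and equal $0$ elsewhere. If $\xi\in[-1,1]^V$ vanishes outside $A$, then $\eta_A+\xi$ is isotonic with values in $[0,2]$.
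\end{lemma}

\emph{Proof:} The bounds are clear. Let $u\preceq v$ with $u\ne v$. It suffices to show that $\eta_A(u)=0$ or $\eta_A(v)=2$. If $\eta_A(u)\ne0$, then $z\preceq u\preceq v$ for some $z\in A$. If $v$ were in $A$, we would have $v=z$, and $u$ would be a replicate of $z$. So $\eta_A(v)=2$. \hfill$\square$

\medskip
Let $H\ge1$. A set $W$ of unreplicated observations is \emph{$H$-loose from below} if there is an isotonic integer vector $f$, with $0\le f\le48HB$, such that
\begin{itemize}
\item[(i)] every chain in $W$ on which $f$ is constant has at most $48/(\rho H^2)$ elements;
\item[(ii)] $|\{u\in V:u\preceq z,\ f(u)=f(z)\}|\le H^2$ for every $z\in W$.
\end{itemize}
It is \emph{$H$-loose from above} if this holds with $u\succeq z$ in (ii). In either case we call it \emph{$H$-loose}. The next lemma shows that, apart from a small exceptional set, every design consists of a few loose sets.

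\begin{lemma}\label{lem:decomp}
The set $V$ can be partitioned into a set $V_*$ with $|V_*|\le4L/\rho^2$ and at most $4L$ further sets, each of which is $H$-loose for some $H\ge1$.
\end{lemma}

\emph{Proof:} Let $K\ge0$ be the least integer with $\rho4^K\ge1$. Then $\rho4^K<4$, and $K\le L$ because $\rho\ge N^{-1/2}$. For $0\le k\le K$ put $\ell_k=\lceil12/(\rho4^k)\rceil\ge3$. Since $1/(4^k\ell_k)\le\rho/12$, definition \eqref{eq:rho} gives
\[
\nu(4^k,\ell_k)\le2/\rho^2 .
\]
Let $\mu^{(k)}\in\cM$ attain the minimum that defines $\nu(4^k,\ell_k)$, and put $f_k=\lfloor2^k\mu^{(k)}\rfloor$.

Call an unreplicated observation \emph{$k$-deep} if its level set of $f_k$ contains at least $4^k$ other observations below it and at least $4^k$ other observations above it. Consider a chain of $\ell_k$ such observations in one level set. It is the trunk of a $(4^k,\ell_k)$ double tree that is flat for $\mu^{(k)}$: choose $D$ below its least element and $U$ above its greatest element, within the level set. The three sets are disjoint because these two elements are unreplicated. So a maximal family of disjoint chains of this kind covers at most $2/\rho^2$ observations.

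Let $V_*$ consist of the observations covered by one such family for each $k$, together with all replicated observations. As $\nu_0\le\rho^{-2}$, we have $|V_*|\le2(K+2)/\rho^2\le4L/\rho^2$. By maximality, the following holds for each $k\le K$.
\begin{itemize}
\item[$(*)$] A chain of $k$-deep observations outside $V_*$ on which $f_k$ is constant has at most $12/(\rho4^k)$ elements.
\end{itemize}

For $0\le k\le K$ let $V_k$ consist of the observations outside $V_*$ that are $j$-deep for every $j<k$ but are not $k$-deep. Take $H=2^k$ and $f=f_{k-1}+f_k$, where $f_{-1}=0$. Two comparable observations with equal values of $f$ have equal values of both $f_{k-1}$ and $f_k$. For $k\ge1$, condition (i) therefore follows from $(*)$ at $k-1$. For $k=0$, a chain in $V_0$ with constant $f$ has at most two elements, since the middle one of three would be $0$-deep. So (i) holds again. Each element of $V_k$ has fewer than $4^k$ others below it, or fewer than $4^k$ others above it, in its level set of $f_k$. Hence $V_k$ splits into a set that is $H$-loose from below and a set that is $H$-loose from above.

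The observations that remain are $K$-deep. The vector $f_K$ takes at most $2^{K+1}B$ values, so by $(*)$ a chain of remaining observations has at most $24\cdot2^KB$ elements. Partition them into at most that many antichains $A$, and put $f=\sum_A\eta_A\le48\cdot2^KB$. If $z\in A$ and $u\ne z$ is comparable with $z$, then $\eta_A(u)\ne\eta_A(z)$. Since all the summands are isotonic, $f(u)\ne f(z)$. The chains in (i) and the sets in (ii) are thus single points, and the remaining set is $2^K$-loose.

We have used at most $2K+3\le4L$ loose sets. \hfill$\square$

\medskip
We now represent the identity matrix on a loose set. Although the sets in (ii) are small, one observation may belong to very many of them. We deal with this by grouping the observations according to that number.

\begin{lemma}\label{lem:rep}
Let $W$ be $H$-loose. There are an isotonic integer vector $G$ with $0\le G\le CHBL$, and finitely many nonzero vectors $g_i\in[-1,1]^V$ with real coefficients $c_i$, such that
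\begin{itemize}
\item[(a)] $\sum_ic_ig_ig_i^\top=\diag(\bone_W)$;
\item[(b)] $g_i$ has at most $H^2$ nonzero coordinates and is isotonic on each level set of $G$;
\item[(c)] $\sum_{i:\,g_i(u)\ne0}|c_i|\le768/(\rho H^2)$ for each $u\in V$.
\end{itemize}
\end{lemma}

\emph{Proof:} Suppose first that $W$ is loose from below. For $z\in W$ let $D_z$ be the set in (ii), and let $m(u)$ be the number of $z\in W$ with $u\in D_z$. Then $m\ge1$ on $W$. If $u\preceq v$ and $f(u)=f(v)$, then $m(u)\ge m(v)$.

Put $r(u)=0$ if $m(u)=0$. Otherwise let $r(u)$ be the integer with $2^{r(u)-1}\le m(u)<2^{r(u)}$. Then $0\le r(u)\le\lfloor L\rfloor$. The vector
\[
G(u)=(\lfloor L\rfloor+1)f(u)+\lfloor L\rfloor-r(u)
\]
is isotonic and satisfies the stated bounds. Moreover, $G(u)=G(v)$ if and only if $f(u)=f(v)$ and $r(u)=r(v)$.

For $z\in W$ and $k\ge1$ define the \emph{block} $F_{z,k}=\{u\in D_z:r(u)=k\}$. Blocks with different labels $(z,k)$ are counted separately, so $u$ lies in exactly $m(u)$ blocks. A block has at most $H^2$ elements. If it contains $v$, it contains every $u\preceq v$ with $G(u)=G(v)$.

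By (i), each set $W\cap F_{z,k}$ can be partitioned into at most $48/(\rho H^2)$ antichains. For each of these antichains $A$ and each $\epsilon\in\{-1,1\}^A$, put $\xi^\epsilon_v=\epsilon_v\{2^{k-1}/m(v)\}^{1/2}$ on $A$ and $\xi^\epsilon_v=0$ elsewhere. Include in the family the vectors
\begin{align*}
g^\epsilon&=\tfrac12(\eta_A+\xi^\epsilon-2)\,\bone_{F_{z,k}}&&\text{with coefficient }2^{3-k}\,2^{-|A|},\\
g^0&=\tfrac12(\eta_A-2)\,\bone_{F_{z,k}}&&\text{with coefficient }-2^{3-k},
\end{align*}
where products are coordinatewise and $g^0$ is included once for each triple $(z,k,A)$. Discard any zero vectors.

Each such vector $g$ has values in $[-1,0]$. Let $u\preceq v$ and $G(u)=G(v)$. If $v$ is in the block, so is $u$, and $g(u)\le g(v)$ by Lemma \ref{lem:anti}. If not, $g(u)\le0=g(v)$. This proves (b).

On averaging over $\epsilon$, the triple $(z,k,A)$ contributes to $\sum_ic_ig_ig_i^\top$ the matrix
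\[
2^{3-k}\cdot\tfrac14\diag(2^{k-1}\bone_A/m)=\diag(\bone_A/m),
\]
where entries outside $A$ are zero. Each $v\in W$ belongs to $A$ for exactly $m(v)$ triples, which proves (a). The coefficients of one triple have absolute sum at most $2^{4-k}$. An observation $u$ with $r(u)=k$ lies in fewer than $2^k$ blocks, all with second label $k$. So the sum in (c) is at most $2^k\cdot2^{4-k}\cdot48/(\rho H^2)$, as required.

If $W$ is loose from above, apply this construction to the reversed order and the vector $\max f-f$. Then replace $G$ by $\max G-G$ and each $g_i$ by $-g_i$. \hfill$\square$

\medskip
The last lemma converts a signed representation of a covariance matrix into two nearly equal normal mixtures. The multipliers $Y_i^\pm$ are nonnegative whatever the signs of the $c_i$. This is what preserves the order in \eqref{eq:prior}.

\begin{lemma}\label{lem:hide}
Let $q\ge2$ be an integer. Let $g_i\in\mathbb R^V$ be finitely many vectors with $\|g_i\|\le1$, and let $c_i$ be real numbers such that $\Sigma=\sum_ic_ig_ig_i^\top$ is positive semidefinite. There are independent nonnegative random variables $Y_i^\pm$, independent of $Z\sim\mathrm N(0,I)$, such that $E\exp Y_i^\pm\le\exp(8q^2|c_i|)$ and the total variation distance between the laws of
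\[
\sum_iY_i^+g_i+Z\qquad\text{and}\qquad\sum_iY_i^-g_i+(I+\Sigma)^{1/2}Z
\]
is at most $2q^2\sum_i|c_i|/\sqrt{(q+1)!}$.
\end{lemma}

\emph{Proof:} Markov's polynomial inequality states that $\max_{[0,1]}|p'|\le2q^2\max_{[0,1]}|p|$ for every polynomial $p$ of degree at most $q$. With $t_0=1/(4q^2)$, it implies $\max_{[0,1]}|p|\le2\max_{[t_0,1]}|p|$. Hence $|p'(0)|\le4q^2\max_{[t_0,1]}|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[t_0,1]$, of variation norm at most $4q^2$, with $\int p\,d\lambda=p'(0)$ for all such $p$. The finite signed measure $\Lambda(dt)=\lambda(dt)/t$ satisfies
\begin{equation}\label{eq:moments}
\int t^r\Lambda(dt)=\bone_{\{r=2\}}\quad(1\le r\le q),\qquad\int t\,|\Lambda|(dt)\le4q^2 .
\end{equation}

Let $Y_i^+$ and $Y_i^-$ be compound Poisson, with the positive and the negative part of $c_i\Lambda$ as their respective L\'evy measures. Since $e^t-1\le2t$ on $[0,1]$, \eqref{eq:moments} gives the bound on $E\exp Y_i^\pm$.

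The vector $\sum_iY_i^\pm g_i$ is compound Poisson with a finite L\'evy measure $\Pi^\pm$. For $0\le\theta\le1$, let $F_\theta$ be the compound Poisson law with L\'evy measure $\Pi_\theta=\theta\Pi^++(1-\theta)\Pi^-$. Let $\varphi_\theta$ be the density of $\mathrm N(0,I+(1-\theta)\Sigma)$, and put $p_\theta=F_\theta*\varphi_\theta$. The two laws in the lemma have densities $p_1$ and $p_0$.

The law $F_\theta$ is the convolution exponential of $\Pi_\theta-\Pi_\theta(\mathbb R^V)\delta_0$, which is affine in $\theta$. So it is continuously differentiable in variation norm. The density $\varphi_\theta$ is continuously differentiable in $L^1$, with derivative $-\frac12\sum_ic_i\partial_{g_i}^2\varphi_\theta$, where $\partial_g$ denotes the directional derivative. Therefore
\[
\frac{dp_\theta}{d\theta}=F_\theta*\sum_ic_i\left[\int\{\varphi_\theta(\cdot-tg_i)-\varphi_\theta\}\,\Lambda(dt)-\frac12\partial_{g_i}^2\varphi_\theta\right].
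\]

Expand $\varphi_\theta(\cdot-tg_i)$ in powers of $t$ up to order $q$. By \eqref{eq:moments}, everything in the bracket cancels except the integral of the Taylor remainder. With $\mathrm{He}_r$ the monic Hermite polynomial and $\zeta\sim\mathrm N(0,1)$,
\[
\|\partial_{g_i}^r\varphi_\theta\|_{L^1}=\left\{g_i^\top(I+(1-\theta)\Sigma)^{-1}g_i\right\}^{r/2}E|\mathrm{He}_r(\zeta)|\le\sqrt{r!}\,.
\]
By its integral form, the remainder thus has $L^1$ norm at most $t^{q+1}/\sqrt{(q+1)!}$. Using $t^{q+1}\le t$ and \eqref{eq:moments}, we get
\[
\left\|\frac{dp_\theta}{d\theta}\right\|_{L^1}\le\frac{4q^2\sum_i|c_i|}{\sqrt{(q+1)!}} .
\]
The total variation distance is $\frac12\|p_1-p_0\|_{L^1}$, so integrating over $\theta$ completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

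\bibitem{BC} A. Bandyopadhyay and S. Chaudhuri. Variance estimation for tree order restricted models. arXiv:1202.3570, 2012.

\bibitem{CLW} T. T. Cai, M. Levine and L. Wang. Variance function estimation in multivariate nonparametric regression with fixed design. \emph{J. Multivariate Anal.} 100 (2009), 126--136.

\bibitem{CDRV} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330, 2018.

\bibitem{Ko} S. Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems} 37, 2024.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{MP} O. H. Madrid Padilla. Variance estimation in graphs with the fused lasso. arXiv:2207.12638, 2022.

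\bibitem{MW} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28 (2000), 1083--1104.

\bibitem{Mi} L. Mirsky. A dual of Dilworth's decomposition theorem. \emph{Amer. Math. Monthly} 78 (1971), 876--877.

\bibitem{NS} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16 (1948), 1--32.

\bibitem{Ri} J. Rice. Bandwidth choice for nonparametric regression. \emph{Ann. Statist.} 12 (1984), 1215--1230.

\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36 (2008), 646--664.

\end{thebibliography}

\end{document}
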